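# REDUCING WELL-CONDITIONED CONCAVE PROGRAMS TO POLYNOMIALLY MANY SUBPROBLEMS OF LINEAR SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deterministic procedure is given that reduces a concave program with $n$ variables and $m$ constraints to subproblems with at most $2n+2$ constraints each. It sees the program only through exact optimal solutions of subproblems, which are assumed to exist whenever the subproblems are feasible. It always terminates, with an exact optimal solution or an infeasible subproblem. The number of subproblems is $O(m^2n^2\log^2(2mn\kappa))$, where $\kappa$ is an angular condition number that need not be known in advance. This number is finite whenever the optimal solution is unique. At a nondegenerate vertex optimum it is bounded in terms of the gradient directions at that one point. For programs confined to a known ball, $O(mn\log(2m/\epsilon))$ subproblems with at most $n+1$ constraints suffice for relative accuracy $\epsilon$ in the constraints. The bounds count subproblems, not the arithmetic needed to choose them.

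---

Geoffrion [6] proved that a concave program can be solved through finitely many relaxations, by adding violated constraints and dropping slack ones. His theorem gives no polynomial bound on their number and does not limit their size. He observed that the wish for small subproblems conflicts with the wish for few. This paper shows that both can be met when the program is well conditioned.

The best general bounds we know meet one wish at a time. Clarkson's randomized method [3,2] uses an expected $O(n\log m)$ subproblems, but each has on the order of $n^2$ constraints. For subproblems with $O(n)$ constraints, the published bound is an expected $2^{O(\sqrt{n\log n})}\log m$. It comes from combining Clarkson's method with the work of Kalai [10], Matoušek, Sharir and Welzl [13] and Gärtner [5]; see also [9]. These methods are combinatorial, and do not use the positions of the subproblem solutions. We use those positions, and obtain subproblems of size $2n+2$ whose number is polynomial in $m$, $n$ and $\log\kappa$. Unlike the earlier bounds, ours involves a condition number, so it does not improve on them for every program.

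Cutting-plane methods with access to supergradients can also single out a few constraints that nearly determine the optimal value [14]. To find the exact ones, however, they must resolve the gap between the optimum and its nearest rivals. Our bound at a vertex optimum does not depend on that gap. In this respect it resembles the results of Tardos [16], Vavasis and Ye [17], and Dadush, Végh and Zambelli [4] for linear programs. Strongly polynomial algorithms for linear programming (see [12]) need explicit linear data and do not apply here.

Several tools are borrowed. We cut through centers of gravity as Levin [11] did. We make the cuts in a space of dual certificates, as is familiar from [7,15], and we use a quantitative Steinitz theorem of the kind introduced in [1]. What we believe to be new is their use to select small subproblems, and the device that lets knowledge of the optimal normals survive arbitrarily large changes of scale.

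Section I gives the procedure and its bound. Section II treats approximate solution of bounded programs. Section III discusses the limits of the results.

## I. THE REDUCTION PROCEDURE

Let $X\subseteq R^n$ be convex, let $f,g_1,\dots,g_m$ be concave on $X$, and put $M=\{1,\dots,m\}$, where $m,n\ge1$. For $S\subseteq M$ consider

$$(P_S)\qquad \text{Maximize}_{x\in X}\ f(x)\quad\text{subject to}\quad g_i(x)\ge0,\ \ i\in S.$$

The program to be solved is $(P)=(P_M)$. We assume that each $(P_S)$ is infeasible or has an optimal solution. This follows from the assumptions of [6] once the initial constraints used there are made part of $X$.

For each feasible $(P_S)$ fix an optimal solution $x^S$, the one that the solver returns. Ties may be broken in any way. We write $\bar f$ for the least value $f(x^S)$ found so far. It is a non-increasing upper bound on the optimal value of $(P)$. Norms and distances are Euclidean.

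Let $Y_0$ be the set of all the points $x^S$ with $|S|\le2n+2$. For $i\in M$, let $Y_i$ be the set of those with $i\in S$.

**Definition:** For $\kappa\ge1$, $(P)$ is *$\kappa$-sharp* if there are a point $z$ and closed convex cones $T_0,\dots,T_m$ such that $Y_i\subseteq z+T_i$ for all $i$, and

$$\max_{0\le i\le m}\operatorname{dist}(u,T_i)\ \ge\ |u|/\kappa\qquad\text{for all }u\in R^n.\tag{1}$$

One should think of $z$ as the optimal solution, and of the $T_i$ as the tangent cones there to a level set of $f$ and to the constraints. Bounds on $\kappa$ follow Theorem 1.1.

The procedure keeps a convex set of candidates for the normals to these cones. Take $q=2(m+1)$ *slots* $b=1,\dots,q$, and give each of the labels $0,\dots,m$ to exactly two of them. For $N=n$ or $N=n+1$, consider the space

$$\{p=(p_1,\dots,p_q):\ p_b\in R^N,\ \ p_1+\dots+p_q=0\}.$$

Its dimension is $D=(q-1)N$. Let $U_N$ be its closed unit ball.

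Given $S\subseteq M$, a unit vector $u\in R^N$ and $\eta>0$, to *cut* a set $Q\subseteq U_N$ by $(S,u,\eta)$ is to impose on it the inequalities

$$p_b\cdot u\le\eta\quad\text{for every slot } b \text{ whose label is in } S\cup\{0\}.$$

Such a cut removes no point of $\eta U_N$. The next two lemmas show how to choose a small $S$ that makes the cut deep for every $u$.

**Lemma 1.1:** Let $A$ be a compact subset of the unit ball of $R^N$, and let $r>0$. Suppose that $\max_{a\in A}a\cdot u\ge r$ for every unit vector $u$. Then some $A'\subseteq A$ with at most $2N$ points satisfies $\max_{a\in A'}a\cdot u\ge r^2/(3N)$ for every unit vector $u$.

**Proof:** The convex hull of $A$ contains the ball of radius $r$ about the origin, and $r\le1$. Choose $v_1,\dots,v_N\in A$ with the largest absolute determinant. By Cramer's rule every point of $A$ is a combination of them with coefficients in $[-1,1]$. Hence $\sum_j|v_j\cdot u|\ge r$ for every unit $u$.

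Put $s=\sum_jv_j$, so that $0<|s|\le N$. The ray from the origin through $-s$ leaves the convex hull of $A$ at a point $-cs$ with $c\ge r/N$. That point lies in a supporting hyperplane, so it is a convex combination of at most $N$ points of $A$. Let $A'$ consist of these points and the $v_j$.

Fix a unit $u$ and put $\mu=\max_{a\in A'}a\cdot u$. Then $v_j\cdot u\le\mu$ for all $j$ and $-cs\cdot u\le\mu$, which together imply $\mu\ge0$. Therefore

$$r\le\sum_j|v_j\cdot u|=2\sum_j\max\{v_j\cdot u,0\}-s\cdot u\le2N\mu+\frac{N\mu}{r}\le\frac{3N\mu}{r}.\qquad∎$$

We shall use Grünbaum's theorem [8]: a closed half-space that contains the centroid of a convex body contains at least the fraction $1/e$ of its volume.

**Lemma 1.2:** Let $k\ge2mn$, $0<\delta<1$ and $\eta=\delta^2k^{-16}$. Let $Q$ be compact and convex, with $\eta U_N\subseteq Q\subseteq U_N$. Then at least one of the following exists:

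(i) a *$\delta$-flat direction*, that is, a unit vector $v$ with $p_b\cdot v\le\delta$ for all $p\in Q$ and all $b$;

(ii) a *test set*, that is, a set $S\subseteq M$ with $|S|\le2N$ such that, for every unit $u$, cutting $Q$ by $(S,u,\eta)$ leaves at most $5/6$ of its volume.

**Proof:** Let $\bar p$ be the centroid of $Q$. Put

$$t=\frac1{2D},\qquad r=\frac{t\delta}{q},\qquad Q^*=(1-t)\bar p+tQ.$$

Let $A$ be the set of all blocks $p_b$ of all points $p\in Q^*$. It is a compact subset of the unit ball.

Suppose first that some unit $v$ has $a\cdot v<r$ for all $a\in A$. Since the blocks of a point sum to zero, each $p_b\cdot v$ lies between $-(q-1)r$ and $r$ on $Q^*$. It therefore varies by at most $qr/t=\delta$ on $Q$. As $0\in Q$, the direction $v$ is $\delta$-flat.

Otherwise Lemma 1.1 applies. Each point of $A'$ is a block, in some slot, of a point of $Q^*$. Fix one such slot for each, and let $S$ be the set of nonzero labels of these slots. Since $q\le4m$, $N\le2n$ and $k\ge2$, we have

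$$12D^2q^2N\le12q^4N^3\le2^{11}k^4\le k^{15}.$$

Thus $r^2/(3N)=\delta^2/(12D^2q^2N)>\eta$. Given a unit $u$, there are consequently a point $p^*=(1-t)\bar p+tp^o$, with $p^o\in Q$, and a slot $b$ labeled in $S\cup\{0\}$, such that $p^*_b\cdot u>\eta$.

Let $Q^+=\{p\in Q:p_b\cdot u\ge\bar p_b\cdot u\}$. The set $(1-t)Q^++tp^o$ lies in $Q$, and all its points have $p_b\cdot u\ge p_b^*\cdot u>\eta$. So the cut removes it. By Grünbaum's theorem its share of the volume of $Q$ is at least $(1-t)^D/e\ge1/(2e)>1/6$. ∎

**The Reduction Procedure**

Whenever a subproblem proves infeasible, stop and report that $(P)$ is infeasible.

**Step 0:** Put $k=2mn$.

**Step 1:** Begin a *stage*. Put $Q=U_n$ and

$$\delta_1=k^{-4},\qquad\eta_1=k^{-24},\qquad\delta_2=k^{-33},\qquad\eta_2=k^{-82}.$$

**Step 2:** If $Q$ has a $\delta_1$-flat direction, go to Step 5. Otherwise take a test set $S$ for $Q$ and $\eta_1$. For each $i\in M$ solve $(P_{S\cup\{i\}})$, and call its solution $x_i$. Put $\Delta=\max_i|x_i-x_1|$. If $\Delta=0$, stop and report that $x_1$ is optimal.

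**Step 3:** Put $Q'=U_{n+1}$. As long as $Q'$ has no $\delta_2$-flat direction, do the following: take a test set $S'$ for $Q'$ and $\eta_2$, solve $(P_{S'})$, and cut $Q'$ by $(S',u',\eta_2)$, where $u'$ is the unit vector along $\big((x^{S'}-x_1)/\Delta,\,1\big)$. Let $(v,\tau)\in R^n\times R$ be a flat direction of the final $Q'$. If $\tau=0$, go to Step 5. Otherwise put $y=x_1+\Delta v/\tau$.

**Step 4:** Choose $j\in M$ with $|x_j-y|$ largest. Cut $Q$ by $(S,u,\eta_1)$, where $u=(x_j-y)/|x_j-y|$. Return to Step 2.

**Step 5:** Solve one subproblem with exactly $\min\{m,n+1\}$ constraints that has not been solved before, if any remains. Let $H_i$ be the convex hull of the points $x^S$ found so far with $i\in S$. If $H_1,\dots,H_m$ have a common point, stop and report that it is optimal. Otherwise replace $k$ by $k^2$ and return to Step 1.

The idea is as follows. Step 2 produces a cluster of points whose spread $\Delta$ sets the current scale. Step 3 locates $z$ to within a small fraction of $\Delta$. Some point of the cluster is then far from $z$ on this scale, so its direction from $z$ is known accurately. Step 4 records that direction in $Q$. Since $Q$ concerns directions only, it stays valid however much $\Delta$ changes. Step 5 is reached only if the guess $k$ for $\kappa$ was too small.

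Note that $\eta_l=\delta_l^2k^{-16}$ for $l=1,2$, so Lemma 1.2 supplies the test sets. Step 4 is well defined, because two of the $x_i$ are $\Delta$ apart and hence

$$|x_j-y|\ge\Delta/2>0.\tag{2}$$

No subproblem has more than $2n+2$ constraints.

**Lemma 1.3:** A stage solves $O(m^2n^2\log^2k)$ subproblems, whether or not $(P)$ is sharp.

**Proof:** Each cut of $Q$ leaves at most $5/6$ of its volume, and $Q$ always contains $\eta_1U_n$. The number of cuts is therefore at most $6D\ln(1/\eta_1)=O(mn\log k)$. The same argument shows that one execution of Step 3 solves $O(mn\log k)$ subproblems. One execution of Step 2 solves at most $m$. ∎

**Lemma 1.4:** If $(P)$ is $\kappa$-sharp and $k\ge\kappa$, the stage does not reach Step 5.

**Proof:** Let $A_i$ be the set of vectors $a$ with $|a|\le1$ and $a\cdot u\le0$ for all $u\in T_i$. Then $\operatorname{dist}(u,T_i)=\max_{a\in A_i}a\cdot u$. By (1), the convex hull of the $A_i$ contains the ball of radius $1/k$ about the origin.

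Let $C$ be the set of $p\in U_n$ such that $p_b\in A_i$ whenever slot $b$ has label $i$. For $p\in C$,

$$p_b\cdot(x-z)\le0\qquad\text{if } b \text{ has label } i \text{ and } x\in Y_i.\tag{3}$$

We claim also that

$$\max_{p\in C}\ \max_b\ p_b\cdot w\ \ge\ \frac{|w|}{2k^2}\qquad\text{for all }w\in R^n.\tag{4}$$

By (1) there are $l$ and $a\in A_l$ with $a\cdot w\ge|w|/k$. Write $-a/k=\sum_i\lambda_ia_i$ as a convex combination of vectors $a_i\in A_i$. Put $\lambda_ia_i/2$ in the first slot labeled $i$, put $a/(2k)$ in the second slot labeled $l$, and put zero elsewhere. The blocks sum to zero and their norms sum to at most 1. So this point lies in $C$, and it proves (4).

We now show by induction that $C\subseteq Q$ throughout the stage. This is true at Step 1. Suppose it holds on entering Step 2. Since $\delta_1<1/(2k^2)$, (4) shows that $Q$ has no $\delta_1$-flat direction. So Step 2 does not lead to Step 5. Assume that the procedure does not stop before Step 4.

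We have $x_1\in Y_0$, and $x_i\in Y_i$ for $i\in M$. Hence $\operatorname{dist}(x_1-z,T_i)\le\Delta$ for all $i$. By (1), the vector $z'=(z-x_1)/\Delta$ has $|z'|\le k$.

For $p\in C$ define $p'$ by

$$p'_b=\frac1{2k}\,(p_b,\,-p_b\cdot z').$$

These blocks sum to zero and $|p'_b|\le|p_b|$, so $p'\in U_{n+1}$. Moreover

$$p'_b\cdot\big((x-x_1)/\Delta,\,1\big)=\frac{p_b\cdot(x-z)}{2k\Delta}.$$

By (3), no cut of Step 3 removes $p'$. The flat direction $(v,\tau)$ therefore satisfies $p_b\cdot(v-\tau z')\le2k\delta_2$ for all $p\in C$ and all $b$. By (4),

$$|v-\tau z'|\le4k^3\delta_2\le\tfrac12.$$

Thus $1\le|v|+|\tau|\le\frac12+(k+1)|\tau|$, so that $|\tau|\ge1/(4k)$. In particular Step 3 does not lead to Step 5. Furthermore, since $k^5\ge32$,

$$|y-z|=\Delta\,|v/\tau-z'|\le16k^4\delta_2\Delta\le\eta_1\Delta/2.$$

Finally let $p\in C$, and let $b$ have a label $i\in S\cup\{0\}$. The point $x_j$ solves a subproblem containing $S$, so $x_j\in Y_i$. By (3) and (2),

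$$p_b\cdot(x_j-y)\le p_b\cdot(z-y)\le\eta_1\Delta/2\le\eta_1|x_j-y|.$$

So the cut of Step 4 removes no point of $C$. This completes the induction. ∎

It remains to check the stopping rules and to add up the stages. If $\Delta=0$, then $x_1$ satisfies every constraint and solves a relaxation of $(P)$, so it is optimal. A common point of the $H_i$ is feasible and has value at least $\bar f$, by concavity, so it too is optimal.

Every stage is finite by Lemma 1.3. If the procedure does not stop sooner, it will eventually have solved all subproblems with $\min\{m,n+1\}$ constraints. Any $n+1$ or fewer of the $H_i$ then have a common point. By Helly's theorem they all do, and Step 5 stops.

Now let $(P)$ be $\kappa$-sharp. By Lemma 1.4 the last stage has $k\le\max\{2mn,\kappa^2\}$. Since $\log k$ doubles from stage to stage, the bounds of Lemma 1.3 form a geometric series. We have proved:

**Theorem 1.1:** Assume that each $(P_S)$ is infeasible or has an optimal solution. The reduction procedure solves only subproblems with at most $2n+2$ constraints. After finitely many of them it stops with either (a) an optimal solution of $(P)$, or (b) an infeasible subproblem. If $(P)$ is $\kappa$-sharp, the number of subproblems solved is

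$$O\big(m^2n^2\log^2(2mn\kappa)\big),$$

with an absolute implied constant. The procedure does not need to know $\kappa$.

### Size of $\kappa$

**Lemma 1.5:** Let $x^*$ be an optimal solution of $(P)$.

(a) If $x^*$ is the only one, then $(P)$ is $\kappa$-sharp for some finite $\kappa$.

(b) Let $c_1,\dots,c_l$ be nonzero vectors. Suppose that each is a supergradient at $x^*$ of $f$ or of a binding constraint, or is an inward normal to $X$ at $x^*$. If the convex hull of the vectors $c_j/|c_j|$ contains the ball of radius $r>0$ about the origin, then $(P)$ is $(1/r)$-sharp, however the solver breaks ties.

**Proof:** Take $z=x^*$, and note that $f(x)\ge f(x^*)$ on $Y_0$.

(a) Let $T_i$ be the cone generated by the finite set $Y_i-z$. It is closed. Suppose that $u\ne0$ lies in every $T_i$. For small $t>0$, the point $z+tu$ lies in the convex hull of $Y_i\cup\{z\}$ for every $i$. It is then a second optimal solution, a contradiction. So the left side of (1) is positive on the unit sphere, and compactness gives $\kappa$.

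(b) Assign $c_j$ to the index of its constraint, or to $0$ if it comes from $f$ or $X$. Let $T_i$ be the set of $u$ with $c_j\cdot u\ge0$ for all $c_j$ assigned to $i$. Concavity gives $Y_i\subseteq z+T_i$. The left side of (1) is at least $\max_j(-c_j\cdot u)/|c_j|$, which is at least $r|u|$. ∎

Part (b) applies at any *nondegenerate vertex optimum*. By this we mean that the gradient of $f$ is minus a strictly positive combination of $n$ linearly independent gradients of binding constraints. The resulting bound involves only the directions of these $n+1$ vectors. It does not involve the curvature of the functions, the size of $X$, or the other constraints, however close they come to $x^*$. In particular, the intermediate subproblems may be arbitrarily ill conditioned.

### Relation to Other Reduction Procedures

The procedure of [6] evaluates all constraints at each $x^S$. Ours evaluates none, so it must place every constraint in some subproblem before it can certify feasibility. Its count is therefore at least of order $m/n$ on feasible programs. If evaluations are allowed, and all the relaxations are well conditioned, the dependence on $m$ can be made logarithmic.

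**Corollary 1.1:** Let $m\ge2$. Suppose that for every $R\subseteq M$ the program $(P_R)$ has a unique optimal solution and is $\kappa$-sharp. Then a randomized procedure, which also tests constraints at subproblem solutions, solves $(P)$ with an expected $O(n^7\log m\,\log^2(2n\kappa))$ subproblems of at most $2n+2$ constraints.

**Proof:** By uniqueness, the sets of constraints violated by the points $x^R$ form a violator space in the sense of [2]. By Helly's theorem its dimension is at most $n+1$. Clarkson's method [2, Theorem 3.12] then finds the optimum by solving an expected $O(n\log m)$ programs $(P_R)$ with $|R|=O(n^2)$. Solve each of these by Theorem 1.1. ∎

## II. BOUNDED PROGRAMS

When $X$ is bounded and an approximate solution is acceptable, no sharpness is needed and the subproblems can be smaller. Write $K_i=\{x\in X:g_i(x)\ge0\}$. We keep the assumption that feasible subproblems have optimal solutions.

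**Theorem 2.1:** Let $X$ lie in a known ball of radius $\rho$, and let $0<\epsilon<1$. There is a deterministic procedure that solves at most $4m(n+1)\ln(30m/\epsilon)$ subproblems, each with at most $n+1$ constraints. It ends with either an infeasible subproblem or a point $y\in X$ such that

$$f(y)\ge\bar f\qquad\text{and}\qquad\operatorname{dist}(y,K_i)\le\epsilon\rho\ \text{ for all } i\in M.$$

We may take the ball to be the unit ball. We may also assume $m\ge2$, since otherwise one subproblem suffices. Consider the affine space of tuples $p=(a_i,\beta_i)_{i\in M}$, with $a_i\in R^n$ and $\beta_i\in R$, such that

$$\sum_ia_i=0,\qquad\sum_i\beta_i=-\epsilon/4.$$

Its dimension is $D=(m-1)(n+1)$. Let $Q_0$ be the body in this space on which every block $(a_i,\beta_i)$ has norm at most 3.

The procedure first solves the $m$ subproblems with one constraint each, and puts $Q=Q_0$. With the polytopes $H_i$ defined as in Step 5, it then repeats two steps. It stops at once if a subproblem is infeasible.

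**Step A:** If some point is within $\epsilon/2$ of every $H_i$, stop, and let $y$ be the point of $H_1$ nearest to it.

**Step B:** Let $(\bar a_i,\bar\beta_i)_{i\in M}$ be the centroid of $Q$. The inequalities $\bar a_i\cdot x\le\bar\beta_i$ are inconsistent, as their sum shows. By Helly's theorem, those indexed by some $S$ with $|S|\le n+1$ are already inconsistent. Solve $(P_S)$, and impose on $Q$ the inequalities $a_i\cdot x^S\le\beta_i$ for $i\in S$.

**Lemma 2.1:** If Step A does not stop, then $\operatorname{vol}Q\ge(\epsilon/(30m))^D\operatorname{vol}Q_0$.

**Proof:** Let $z$ minimize $\max_i\operatorname{dist}(x,H_i)$, and let $\gamma>\epsilon/2$ be the minimum. We may take $|z|\le1$, since projection onto the unit ball increases none of the distances.

For each $i$ with $\operatorname{dist}(z,H_i)=\gamma$, let $e_i$ be the unit vector pointing to $z$ from its nearest point in $H_i$. Then $e_i\cdot(x-z)\le-\gamma$ on $H_i$. By the optimality of $z$, some convex combination $\sum_i\lambda_ie_i$ vanishes. For all other $i$ put $\lambda_i=0$ and $e_i=0$. Define $p^*$ by

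$$a_i^*=\lambda_ie_i,\qquad\beta_i^*=a_i^*\cdot z-\frac{\lambda_i\epsilon}{2}+\frac{\epsilon}{4m}.$$

This point lies in the affine space, and its blocks have norm at most 2. Moreover

$$a_i^*\cdot x\le\beta_i^*-\frac{\epsilon}{4m}\qquad\text{for all }x\in H_i.$$

The set $p^*+\frac{\epsilon}{30m}(Q_0-p^*)$ lies in $Q_0$. Each block of each of its points is within $\epsilon/(6m)$ of the corresponding block of $p^*$. For $|x|\le1$, such a change alters $a_i\cdot x-\beta_i$ by at most $\sqrt2\,\epsilon/(6m)<\epsilon/(4m)$. So this set satisfies every inequality imposed so far, and it lies in $Q$. ∎

**Proof of Theorem 2.1:** In Step B the point $x^S$ violates one of the inconsistent inequalities, so the centroid is cut off. By Grünbaum's theorem at most $1-1/e$ of the volume remains. By Lemma 2.1, Step B is executed at most $1+3D\ln(30m/\epsilon)$ times. Adding the first $m$ subproblems gives the stated bound.

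The point $y$ is within $\epsilon$ of each $H_i\subseteq K_i$. It is a convex combination of subproblem solutions, so $y\in X$ and $f(y)\ge\bar f$. ∎

Theorem 2.1 also controls the upper bound $\bar f$. Suppose that $(P)$ has optimal value $f^*$ and Lagrange multipliers with sum $\Lambda$, and that the $g_i$ have Lipschitz constant $G$ on $X$. Then $g_i(y)\ge-G\epsilon\rho$ for all $i$, and hence

$$f^*\le\bar f\le f(y)\le f^*+\Lambda G\rho\,\epsilon.$$

The size $n+1$ cannot be lowered, since an infeasible system may have no infeasible subsystem with $n$ constraints.

## III. DISCUSSION

When supergradients and a separation routine for $X$ are available, approximate conclusions like that of Theorem 2.1 can be had from known cutting-plane methods [7,14]. The point of that theorem is that a solver for $n+1$ constraints is enough.

The exact conclusion of Theorem 1.1 is of a different kind. Consider maximizing $x$ over $[0,1]$ subject to two constraints. Let both at first be the same smooth function $g$, with $g'<0$, $g''<0$ and a root in $(0,1)$. Whenever a method is about to evaluate a constraint at the root, an adversary can first move the root by a small smooth change of $g$ away from all earlier evaluation points. After any finite number of evaluations, he can make such a change in just one of the two constraints, so that either may be the only binding one. All these programs are 1-sharp. Hence no deterministic method that uses only values and derivatives can identify the binding constraint within a number of evaluations bounded in terms of $m$, $n$ and $\kappa$.

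Three limitations remain. First, Theorem 1.1 is not strongly polynomial. If the optimum is not a vertex, Lemma 1.5(b) may not apply, and $\kappa$ can be arbitrarily large. We do not know whether polynomially many subproblems of size $O(n)$ suffice for all concave programs with no condition number at all.

Second, the logarithmic dependence on $m$ in Corollary 1.1 requires all relaxations to be sharp. We have not obtained it from sharpness of $(P)$ alone.

Third, only subproblems have been counted. Choosing them involves centroids of convex bodies of dimension $O(mn)$. This needs no further access to the program, but we have not bounded its arithmetic cost.
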